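# LeaF: Adaptive Data Mixing Without Exact Gradient Norms Under Low Gradient Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on $K$ data sources needs a rule for dividing each batch among them. Li et al. showed that, when task gradients conflict little, their Conceptual PiKE algorithm makes every expected squared task gradient at most $\delta$ in $O(\delta^{-2})$ steps. Their analysis takes all $K$ gradient norms as given at every step. We propose **LeaF** (**Le**ader-**a**nd-**F**loor mixing), which reaches the same guarantee from stochastic gradients alone. Its iteration bound is never worse up to a constant, and choosing the mixture costs only $\widetilde O(\delta^{-1})$ extra samples. The leading term of its sample complexity has no explicit factor of $K$, whereas static mixing can lose a factor $K^2$. LeaF works up to the sharp conflict threshold $1/(2(K-1))$. We also study the stronger goal of making the expected *largest* squared task gradient small. We extend LeaF to this goal and prove a matching lower bound for all randomized algorithms.

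## 1 Introduction

Pretraining corpora combine many domains, and the sampling proportions affect how quickly each domain is learned. Li et al. [1] observed that domain gradients in language models rarely conflict, and they designed an adaptive mixture around this fact. Their main theorem states that Conceptual PiKE, with batch size $b$, makes every expected squared task gradient at most $\delta$ within

$$
\frac{2H\Delta\,(\sigma_{\max}^2/b+\gamma\delta)}{\beta^2\delta^2}\ \text{ steps},\qquad \beta=\min_k\big(1-c\,(K-2+b/b_k)\big). \tag{1}
$$

Here $c$ measures conflict, $\gamma\in[1,K]$ measures alignment, and $b_k$ is the number of samples from task $k$ in a batch. Their proof applies the descent lemma to the total loss, so we write its smoothness constant $H$ where they write the per-task constant $L$.

This result leaves three issues open. First, it uses exact gradient norms and does not count the samples needed to estimate them. Second, the hypothesis $\beta>0$ depends on the batches that the algorithm chooses. For $c>0$, it fails whenever a task receives no samples. Third, the optimal dependence on $K$, on $c$ and on the individual variances is unknown. The best earlier bound we know that counts every sample comes from SGD on the total loss [1, 2], and it carries a factor $K^2$. We therefore ask:

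> *Does the advantage of adaptive mixing survive when every sample is counted, and what is the smallest possible cost?*

Our answers are summarized below. Appendix A discusses related work.

> **Key Features of LeaF**
> 1. It attains the guarantee of [1] without exact norms, with a lower-order estimation cost (Theorem 3.2).
> 2. It replaces $\sigma_{\max}^2/\beta^2$ in (1) by $\sigma_{\max}^2+\bar\sigma^2/\rho^2$, where $\rho\ge\beta$, and it removes $\gamma$ (Theorem 3.1).
> 3. It needs only $c<1/(2(K-1))$, which cannot be relaxed (Example 2.2).
> 4. Its balanced version controls the largest task gradient. The cost is minimax optimal when $H=O(L)$ or the variances are equal (Theorems 3.3 and 3.4).

**Problem Definition and Notations.** Task $k\in\{1,\dots,K\}$, with $K\ge2$, has loss $\mathcal L_k(\theta)=\mathbb E_{x\sim\mathcal D_k}\ell_k(\theta;x)$. Write $\mathcal L=\sum_k\mathcal L_k$, $g_k=\nabla\mathcal L_k$ and $G=\nabla\mathcal L$. A *sample* returns the value and gradient of $\ell_k(\cdot\,;x)$ at $\theta$, for a chosen pair $(k,\theta)$ and a fresh $x$.

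**Assumption 1.1.**

1. Each $\mathcal L_k$ is $L$-smooth, and $\mathcal L$ is $H$-smooth with $L\le H\le KL$. Also $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$.
2. Sample gradients of task $k$ are unbiased, with variance at most $\sigma_k^2$.
3. The gradients are $c$-conflicted in the sense of [1]: $\langle g_j,g_k\rangle\ge-c(\|g_j\|^2+\|g_k\|^2)$ for $j\ne k$. Here $c\ge0$ and
$$\rho:=1-2(K-1)c>0.$$

The choice $H=KL$ is always valid. Our upper bounds use item 3 only at the iterates. As in [1], the constants are known to the algorithm. We assume $\sigma_k^2\ge\delta$, which can be arranged by enlarging $\sigma_k$. Set

$$\sigma_{\max}=\max_k\sigma_k,\qquad \bar\sigma=\frac1K\sum_k\sigma_k,\qquad V=\sum_k\sigma_k^2 .$$

We consider two goals for a random output $\bar\theta$:

$$
\textbf{(A)}\quad \max_k\mathbb E\|g_k(\bar\theta)\|^2\le\delta,\qquad\qquad
\textbf{(B)}\quad \mathbb E\max_k\|g_k(\bar\theta)\|^2\le\delta .
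$$

Goal (A) is the one stated in [1], and (B) implies it. For $H=L$ and $\sigma_k=\sigma$, the leading sample costs compare as follows, up to constants.

| Method | Goal | Needs exact norms | Multiple of $L\Delta\sigma^2/\delta^2$ |
|---|---|---|---|
| Conceptual PiKE [1] | (A) | yes | $\beta^{-2}\ \ (\ge\rho^{-2})$ |
| SGD on the total loss [1, 2] | (A), (B) | no | $K^2\rho^{-2}$ |
| **LeaF** | (A) | no | $\rho^{-2}$ |
| **Balanced-LeaF** | (B) | no | $K+\rho^{-2}$, optimal |

## 2 Main Building Blocks for LeaF

### Building Block #1: Static Mixing Can Lose a Factor $K^2$

The factor $K^2$ is a real cost of fixed weights, even for orthogonal tasks.

**Example 2.1.** Let $L\Delta\ge4\delta$. Run SGD from $0\in\mathbb R^2$ with constant step $\eta$ and fixed batch fractions $w_k$. Return an iterate whose index is independent of the noise. Relabel the tasks so that $w_1,w_2\le2/K$.

Let $\mathcal L_1=L\theta_1^2/2$. Let $\mathcal L_2$ depend only on $\theta_2$, with slope $-2\sqrt\delta$ up to $\theta_2=\Delta/(4\sqrt\delta)$, after which it flattens with curvature $L$. The other losses are zero. Every sample gradient carries independent symmetric noise $\pm\sigma e_1$.

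Then $\|g_2\|^2=4\delta$ up to time $t_*=K\Delta/(16\eta\delta)$, so (A) requires an output index above $t_*$ with probability at least $3/4$. At any time $t>t_*$,

$$\mathbb E\|g_1\|^2=\frac{L^2\eta^2\sigma^2}{b}\sum_{i=0}^{t-1}(1-\eta Lw_1)^{2i}\ge\frac{L^2\eta^2\sigma^2}{8b}\min\Big\{t,\frac1{\eta Lw_1}\Big\}=\Omega\Big(\frac{KL\eta\sigma^2}{b}\Big).$$

Hence (A) forces $\eta=O(b\delta/(KL\sigma^2))$. The sample cost is then at least $bt_*=\Omega(K^2L\Delta\sigma^2/\delta^2)$.

### Building Block #2: Conflict Has a Sharp Threshold

**Example 2.2.** Let $u_1,\dots,u_K$ be unit vectors with pairwise inner products $-1/(K-1)$, so that $\sum_ku_k=0$. Fix a smooth convex function $\phi$ that vanishes on $(-\infty,-1]$ and has slope $1$ on $[0,\infty)$. The nonnegative losses $\phi(\langle u_k,\theta\rangle)$ are $c$-conflicted with $c=1/(2(K-1))$. At every $\theta$, some $\langle u_k,\theta\rangle$ is nonnegative, so some task gradient has norm $1$. Thus, at $\rho=0$, neither goal is attainable for $\delta<1/K$.

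### Building Block #3: A Floor Makes Every Task Safe to Follow

Give one task, the *leader*, weight $1$, and add a common *floor* $\lambda$ to all weights:

$$\lambda=\frac{2c}{\rho},\qquad \Lambda=1+\lambda,\qquad d_k=g_k+\lambda G,\qquad Q_k=\|g_k\|^2+\lambda\|G\|^2 .$$

**Lemma 2.3.** For every $k$, we have $\langle d_k,G\rangle\ge Q_k/2$ and $\|d_k\|^2\le\Lambda Q_k$.

The lemma holds for every leader, so a wrong or outdated choice never points uphill. This allows us to choose the leader from very little information.

## 3 Method

### 3.1 LeaF: Conceptual Version

We first leave the leader rule unspecified. For any batch size $b\ge1$, set

$$\delta_0=\frac{\delta}{80},\qquad s_k=\sigma_k+\lambda K\bar\sigma,\qquad s=\max_ks_k,\qquad \nu=\frac{s^2}{b\delta_0},$$

$$\eta=\frac1{12H(\Lambda+\nu)},\qquad T_0=\Big\lfloor\frac1{2\eta L\sqrt\Lambda}\Big\rfloor,\qquad R=\Big\lceil\frac{24\Delta}{\eta T_0\delta_0}\Big\rceil .$$

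**Algorithm 1 (LeaF).** For each round $r=0,\dots,R-1$:

1. Let $\vartheta_r$ be the current point. Choose a leader $k=k_r$, using the past and possibly extra samples at $\vartheta_r$, called *probes*.
2. Set the sampling weights $w_j=(\lambda+\mathbf 1\{j=k\})\,\sigma_j/s_k$.
3. Repeat $T_0$ times: draw tasks $J_1,\dots,J_b$ independently from $w$, draw $x_i\sim\mathcal D_{J_i}$, and update
$$\theta\leftarrow\theta-\frac\eta b\sum_{i=1}^b\frac{s_k}{\sigma_{J_i}}\nabla\ell_{J_i}(\theta;x_i).$$

The output is $\bar\theta=\vartheta_{r^*}$, where $r^*$ is independent and uniform on $\{0,\dots,R-1\}$. The last round is used only in the analysis and is not executed.

**Theorem 3.1.** Under Assumption 1.1, every leader rule satisfies

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|g_{k_r}(\vartheta_r)\|^2\le\delta_0. \tag{2}$$

The algorithm executes $O(L\Delta\sqrt\Lambda/\delta)$ rounds, and its number of steps is

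$$T=O\left(\frac{H\Delta}{\delta^2}\left[\frac{\sigma_{\max}^2+\bar\sigma^2/\rho^2}{b}+\Big(1+\frac1{K\rho}\Big)\delta\right]\right). \tag{3}$$

All proofs are in Appendix B.

*Remark 1.* Some $b_k$ is at most $b/K$, so $\beta\le\rho$. Hence (3) is at most a constant times (1). Enlarging $\sigma_k^2$ to $\delta$ does not affect this, since it at most doubles (1). If $\rho\le1/K$ and one task has $K$ times the noise level of the others, the noise term of (3) is smaller by a factor $\Omega(K^2)$.

### 3.2 LeaF: Choosing the Leader from Samples

A *score of accuracy $e$* for task $k$ is the norm of the average of $\lceil\sigma_k^2/e^2\rceil$ fresh sample gradients. It estimates $\|g_k\|$ with mean squared error at most $e^2$.

Accurate scores in every round would be expensive. We use a random accuracy, which is usually very coarse. Let $m=\lfloor R/\ln K\rfloor$, and give every task an initial priority of $1$.

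**Audit rule.** In round $r$:

1. Let $\pi_r$ be the distribution proportional to the priorities.
2. Draw $\tau$ uniformly from $\{\delta_0,2\delta_0,\dots,m\delta_0\}$.
3. For each $k$, let $\hat a_k$ be a median of $\lceil8\ln(2Km)\rceil$ independent scores of accuracy $\sqrt\tau/2$.
4. With probability $1/2$, let the leader be $k_r^\circ\in\arg\max_k\hat a_k$. Otherwise draw it from $\pi_r$.
5. Double the priority of every task with $\hat a_k\ge2\sqrt\tau$.

If $m=0$, use the tournament rule of Section 3.3 instead.

**Theorem 3.2 (Main result).** Under Assumption 1.1, LeaF with the audit rule attains (A) within the number of steps in (3). Its expected number of probes is

$$O\left(\frac{(K+1/\rho)L\Delta+V}{\delta}\,\log^3(KR)\right). \tag{4}$$

For $b\le s^2/(\Lambda\delta)$, a range that always contains $b=1$, it uses

$$O\left(\frac{H\Delta}{\delta^2}\Big(\sigma_{\max}^2+\frac{\bar\sigma^2}{\rho^2}\Big)\right) \tag{5}$$

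samples in addition to the probes.

*Remark 2.* As $\delta\to0$ with the other parameters fixed, (4) is negligible next to (5). Together with Example 2.1, this proves a factor-$K^2$ separation between adaptive mixing and constant-step static mixing, with all samples counted.

*Remark 3.* For small $\delta$ and unrestricted dimension, a single task already requires $\Omega(L\Delta\sigma^2/\delta^2)$ samples [4]. Setting all losses but the noisiest to zero shows that (5) is optimal when $H=O(L)$ and $c\le1/(4K)$.

### 3.3 Balanced-LeaF: Controlling the Worst Task

Goal (A) allows each output to serve some task poorly, provided that this task changes from run to run. Goal (B) excludes this. To attain it, we choose a leader whose gradient is nearly the largest.

**Tournament rule.** Let $\epsilon=\sqrt{\delta_0}/2$, and order the tasks so that $\sigma_1\ge\dots\ge\sigma_K$. Group $j\ge0$ consists of the tasks with indices in $[2^j,2^{j+1})$.

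1. In each nonempty group $j$, play a knockout with a fixed bracket and stages $i=0,\dots,j-1$. A match at stage $i$ compares fresh scores of accuracy $(3/4)^i\epsilon$. The higher score advances, as does any unpaired task.
2. Score the winner of group $j$ with accuracy $2^{-j/2}\epsilon$. The highest of these scores determines the leader.

We call Algorithm 1 with this rule *Balanced-LeaF*.

**Theorem 3.3.** Under Assumption 1.1, Balanced-LeaF attains (B) within the number of steps in (3). For $b\le s^2/(\Lambda\delta)$, its total number of samples, including probes, is

$$O\left(\frac{\Delta}{\delta^2}\Big(L\sum_k\sigma_k^2+H\sigma_{\max}^2+\frac{H\bar\sigma^2}{\rho^2}\Big)\right). \tag{6}$$

### 3.4 Balanced-LeaF: Matching Lower Bounds

In the next two theorems, $C_0$ is an absolute constant and the dimension is unrestricted.

**Theorem 3.4.** Fix parameters as in Assumption 1.1 with $L\Delta\ge C_0K\delta$. Let $H_*=\min\{H,\,LK\bar\sigma/\sigma_{\max}\}$. Suppose a randomized algorithm attains (B) on every instance with these parameters. Then, on some such instance, its expected number of samples is

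$$\Omega\left(\frac{\Delta}{\delta^2}\Big(L\sum_k\sigma_k^2+\frac{H_*\bar\sigma^2}{\rho^2}\Big)\right). \tag{7}$$

*Remark 4.* Since $V\le K\bar\sigma\sigma_{\max}$, the bounds (6) and (7) agree up to constants whenever $H\sigma_{\max}^2=O(LV)$. In particular, the minimax cost of (B) is

$$\Theta\left(\frac{L\Delta}{\delta^2}\Big(\sum_k\sigma_k^2+\frac{\bar\sigma^2}{\rho^2}\Big)\right)\ \text{ if }H=O(L),\qquad \Theta\left(\frac{\Delta\sigma^2}{\delta^2}\Big(KL+\frac H{\rho^2}\Big)\right)\ \text{ if all }\sigma_k=\sigma.$$

For $H=L$, equal variances, $c=0$ and small $\delta$, goal (B) therefore costs $\Theta(K)$ times as much as (A). With free exact norms, (2) would give (B) at cost (5). The extra factor is thus the cost of finding the worst task.

This cost persists, up to a logarithm, for the exactly orthogonal gradients emphasized in [1]. An algorithm started at $0$ is *zero-respecting* [4] if its queries and output use only coordinates in which an earlier sample gradient was nonzero. SGD and Adam have this property under any sample-based mixing rule.

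**Theorem 3.5.** Let $N_0=L\Delta V/\delta^2$, and suppose $L\Delta\ge C_0\delta(K+\ln N_0)$. Consider the instances with $H=L$ whose task gradients are pairwise orthogonal at every point. A zero-respecting algorithm that attains (B) on all of them needs $\Omega(N_0/\ln N_0)$ expected samples on one of them.

## 4 Conclusion

Adaptive mixing keeps its advantage when every sample is counted. A floor makes every leader safe, and coarse audits then give the guarantee of Conceptual PiKE at lower-order extra cost. Controlling the worst task is more expensive, and Balanced-LeaF does so optimally in the regimes of Remark 4.

Some limitations remain. We have not matched the joint dependence on $K$, $\rho$ and $H$ for (A). For (B), a gap remains when $H\sigma_{\max}^2\gg LV$, and Theorem 3.5 covers only zero-respecting algorithms. Our constants are larger than the one in (1), and we report no experiments.

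## Appendix A: Related Work

**Data Mixing and Variance-Aware Sampling.** The closest work is [1]. The conflict condition, the inequality $\|G\|^2\ge\rho\sum_k\|g_k\|^2$, and the comparison with the largest-gradient task all come from that paper. Its practical algorithm also refreshes the weights periodically, without a convergence theorem. Sampling in proportion to noise levels is the classical Neyman allocation, used for domains in [3] and for network nodes in [2]. Chen et al. [2] give the optimal cost of making the *total* gradient small. Applying their bound at accuracy $\|G\|^2\le\rho\delta$ gives (B) with $O(H\Delta K^2\bar\sigma^2/(\rho\delta)^2)$ samples.

**Selecting Tasks.** Priority doubling is the multiplicative weights method [7]. Related no-regret schemes give an additive dependence on the number of distributions in multi-distribution learning [8]. Knockouts with increasing accuracy appear in [9], and selection with unequal variances is studied in [10]. We adapt these ideas to unbounded gradient norms with only second moments.

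**Lower Bounds.** Zero-chains come from [5], and hiding the next link with a Bernoulli variable and a smooth mask comes from [4]. Chain edges have also been assigned to random components in finite-sum lower bounds, for example in [6]. The additional difficulty here is to enforce the conflict condition, or exact orthogonality, at every point.

## Appendix B: Derivations and Proofs

### B.1 Proof of Lemma 2.3

Let $S=\sum_j\|g_j\|^2$. The conflict condition gives

$$\langle g_k,G\rangle\ge(1-(K-2)c)\|g_k\|^2-cS .$$

Summing over $k$ yields $\|G\|^2\ge\rho S$, so $cS\le\frac\lambda2\|G\|^2$. Since $(K-2)c\le1/2$, adding $\lambda\|G\|^2$ to the display proves the first claim. The second follows from Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 3.1

We use $K\lambda\le2/\rho$ and $1+K\lambda=(1+2c)/\rho$. These imply

$$\sqrt\delta/\rho\le(1+K\lambda)\sqrt\delta\le s\le\sigma_{\max}+2\bar\sigma/\rho. \tag{8}$$

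**One step.** With leader $k$, one reweighted sample gradient has mean $d_k$. Its second moment is at most

$$s_k\sum_j(\lambda+\mathbf 1\{j=k\})\Big(\sigma_j+\frac{\|g_j\|^2}{\sigma_j}\Big)\le s^2+\frac{s}{\sqrt\delta}\big(\|g_k\|^2+\lambda S\big)\le s^2+\frac{sQ_k}{\rho\sqrt\delta}\le s^2\Big(1+\frac{Q_k}{\delta_0}\Big).$$

The batch average therefore has variance at most $\nu(\delta_0+Q_k)$. By $H$-smoothness and Lemma 2.3, the conditional expected change of $\mathcal L$ in one step is at most

$$-\frac\eta2Q_k+\frac{H\eta^2}2\big((\Lambda+\nu)Q_k+\nu\delta_0\big)\le-\frac\eta{24}(11Q_k-\delta_0).$$

Let $\bar Q_r$ be the average of $\mathbb EQ_{k_r}(\theta_t)$ over the steps of round $r$. Telescoping, and using $\eta RT_0\ge24\Delta/\delta_0$, gives

$$\frac1R\sum_r\bar Q_r\le\frac{2\delta_0}{11}. \tag{9}$$

**Movement within a round.** For $t$ in round $r$, split $\theta_t-\vartheta_r$ into a sum of conditional means and a martingale. Cauchy–Schwarz and the orthogonality of martingale increments give

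$$L^2\,\mathbb E\|\theta_t-\vartheta_r\|^2\le2L^2\eta^2\big(T_0^2\Lambda\bar Q_r+T_0\nu(\delta_0+\bar Q_r)\big)\le\frac{\bar Q_r}2+\frac{\delta_0+\bar Q_r}{12}.$$

The last step uses $2\eta LT_0\sqrt\Lambda\le1$ and $\eta L\nu\le1/12$. By per-task smoothness,

$$\|g_{k_r}(\vartheta_r)\|^2\le2\|g_{k_r}(\theta_t)\|^2+2L^2\|\theta_t-\vartheta_r\|^2 .$$

Averaging over the round gives $\mathbb E\|g_{k_r}(\vartheta_r)\|^2\le4\bar Q_r+\delta_0/6$. Since $8/11+1/6<1$, (9) proves (2).

**Counting.** We have $1/(2\eta L\sqrt\Lambda)\ge6$, so $T_0\ge1/(4\eta L\sqrt\Lambda)$. Therefore

$$R-1\le\frac{96L\Delta\sqrt\Lambda}{\delta_0},\qquad T\le(R-1)T_0\le\frac{288H\Delta(\Lambda+\nu)}{\delta_0}. \tag{10}$$

Now (3) follows from (8) and $\Lambda\le1+2/(K\rho)$. ∎

For $b\le s^2/(\Lambda\delta)$, (10) also gives $bT=O(H\Delta s^2/\delta^2)$, which proves (5) for every leader rule. By (8), $b=1$ lies in this range.

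### B.3 Proof of Theorem 3.2

If $m=0$, then $R<\ln K$. Section B.4 then gives (B), and hence (A), with $O(V\ln K/\delta)$ probes. So assume $m\ge1$.

Write $n_{r,k}=\|g_k(\vartheta_r)\|^2$ and $M_r=\max_kn_{r,k}$. Let $X_{r,k}$ indicate that the priority of $k$ doubles in round $r$. Let $\mathbb E_r$ denote expectation given the history before that round.

**One audit.** By Chebyshev's inequality, a score errs by more than $\sqrt\tau$ with probability at most $1/4$. By Hoeffding's inequality, $\hat a_k$ errs by more than $\sqrt\tau$ with probability at most $1/(2Km)$. Outside this event,

$$\mathbf 1\{9\tau\le n_{r,k}\}\le X_{r,k}\le\mathbf 1\{\tau\le n_{r,k}\}.$$

Averaging over $\tau$ gives

$$m\delta_0\,\mathbb E_rX_{r,k}\le n_{r,k}+\delta_0,\qquad \min\{n_{r,k},9m\delta_0\}\le9m\delta_0\,\mathbb E_rX_{r,k}+18\delta_0. \tag{11}$$

**Moderate gradients.** Round $r$ multiplies the total priority by $1+\langle\pi_r,X_r\rangle$. The final priority of a task is at most the final total. Hence, for every $k$,

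$$\ln2\,\sum_rX_{r,k}\le\ln K+\sum_r\langle\pi_r,X_r\rangle .$$

Both $\pi_r$ and $n_r$ are determined before the audit. Take expectations and apply both parts of (11). Since $m\ln K\le R$ and $9/\ln2<13$, we obtain

$$\frac1R\sum_r\mathbb E\min\{n_{r,k},9m\delta_0\}\le44\delta_0+\frac{13}R\sum_r\mathbb E\langle\pi_r,n_r\rangle. \tag{12}$$

**Large gradients.** Suppose $M_r>9m\delta_0$, so that $M_r>9\tau$. With probability at least $1/2$, all $K$ medians are accurate to within $\sqrt\tau$. In that case, task $k_r^\circ$ has gradient norm at least $\sqrt{M_r}-2\sqrt\tau\ge\sqrt{M_r}/3$. Thus

$$M_r\mathbf 1\{M_r>9m\delta_0\}\le18\,\mathbb E_rn_{r,k_r^\circ}. \tag{13}$$

**Combining the two.** We have $n_{r,k}\le\min\{n_{r,k},9m\delta_0\}+M_r\mathbf 1\{M_r>9m\delta_0\}$. The leader rule gives $2\mathbb E_rn_{r,k_r}=\langle\pi_r,n_r\rangle+\mathbb E_rn_{r,k_r^\circ}$. So (12), (13) and (2) yield, for every $k$,

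$$\mathbb E\|g_k(\bar\theta)\|^2=\frac1R\sum_r\mathbb En_{r,k}\le44\delta_0+\frac{36}R\sum_r\mathbb En_{r,k_r}\le80\delta_0=\delta .$$

**Counting probes.** Since $\mathbb E[1/\tau]\le(1+\ln m)/(m\delta_0)$, one audit has expected cost

$$O\Big(\log(Km)\Big[K+\frac{V\log(2m)}{m\delta}\Big]\Big).$$

Multiply by $R-1$, and use $R/m\le2\ln K$, (10) and $K\sqrt\Lambda\le K+2/\rho$. This gives (4). ∎

### B.4 Proof of Theorem 3.3

Fix the point at which the tournament is played.

**Accuracy.** In a match, the winner's true norm falls short of the larger true norm by at most the sum of the two absolute score errors. Follow the bracket upward from the task with the largest gradient. The expected shortfall of its group's winner is at most $\sum_i2(3/4)^i\epsilon=8\epsilon$.

The final comparison loses at most twice the largest absolute score error. Its expected loss is at most $2\epsilon(\sum_j2^{-j})^{1/2}<3\epsilon$. Hence $\max_k\|g_k\|\le\mathbb E\|g_{k_r}\|+11\epsilon$, and so

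$$\max_k\|g_k\|^2\le2\,\mathbb E\|g_{k_r}\|^2+242\epsilon^2 .$$

Averaging over rounds and applying (2) gives $\mathbb E\max_k\|g_k(\bar\theta)\|^2\le63\delta_0\le\delta$.

**Cost.** Group $j$ has at most $2^{j-i}$ survivors at stage $i$. Including its final score, it uses at most

$$\sum_{i\ge0}2^{j-i}\Big(\Big(\frac{16}9\Big)^i\frac{\sigma_{2^j}^2}{\epsilon^2}+1\Big)+\frac{2^j\sigma_{2^j}^2}{\epsilon^2}+1\le2^j\Big(\frac{10\sigma_{2^j}^2}{\epsilon^2}+3\Big)$$

samples. The ordering of the variances gives $\sum_j2^j\sigma_{2^j}^2\le2V$. One tournament therefore costs at most $20V/\epsilon^2+6K=O(V/\delta)$.

By (10), all tournaments together cost $O(L\Delta\sqrt\Lambda\,V/\delta^2)$. Finally, $\sqrt\Lambda\,V\le V+\lambda K\bar\sigma\sigma_{\max}\le V+s^2$. Adding the training samples proves (6). ∎

### B.5 Proof of Theorem 3.4

Auxiliary notation is now reset, and $\theta_0=0$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. For a function $f$, write $f^\tau=\tau f(\cdot/\tau)$. This rescaling preserves gradient bounds and divides the smoothness constant by $\tau$.

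#### A chain without conflicts

Let $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{m}$. Draw targets $u_1,\dots,u_n$ independently and uniformly from $\{8e_1,\dots,8e_m\}$. Put $r_i=\|x_i-u_i\|$ and $r_0=0$. We say that $x$ *misses* $u_i$ if $r_i>4$. A given $x$ misses all but at most one candidate for $u_i$.

Fix two smooth, nonnegative, nonincreasing functions on $[0,\infty)$:

- $\Psi$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
- $\Phi$ has compact support, is constant near $0$, and satisfies $\Phi'\le-1$ on $[1,17]$.

Define a confining term $h_0$, links $h_i$ and masks $D_i$, for $1\le i\le n$, by

$$h_0=\tfrac12\sum_i(\|x_i\|-8)_+^2,\qquad h_i=-\Psi(r_{i-1})\Phi(r_i),\qquad D_i=h_i\,\Psi\Big(2\sum_{j\ge i}\Psi(r_j/2)^2\Big).$$

The noisy links are $\hat h_i=h_i+(\xi/p-1)D_i$, where one variable $\xi\sim\mathrm{Bernoulli}(p)$ is drawn per sample. They are unbiased. The construction has five properties.

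**(P1)** *Any sum of distinct $h_i$ is $C$-smooth. Also, $h=\sum_{i=0}^nh_i$ satisfies $h(0)-\inf h\le Cn$.*

Indeed, the links have bounded values and Hessians, and each block occurs in at most two links. The term $h_0$ is half the squared distance to a convex set containing $0$.

**(P2)** *The gradients of $h_0,\dots,h_n$ have pairwise nonnegative inner products.*

In block $i$, the gradient of a link is a nonnegative multiple of $x_i-u_i$. The gradient of $h_0$ is a nonnegative multiple of $x_i$. It is nonzero only when $\|x_i\|>8$, and then $\langle x_i,x_i-u_i\rangle\ge0$.

**(P3)** *If $r_n>1$, then $\|\nabla h_i\|\ge1$ for some $i\in\{0,\dots,n\}$.*

Take the first $i$ with $r_i>1$, so that $\Psi(r_{i-1})=1$. If $r_i\le17$, then $\|\nabla h_i\|\ge1$. Otherwise $\|x_i\|>9$, and $\|\nabla h_0\|\ge1$.

**(P4)** *Any sum of distinct noisy links has gradient variance at most $C(1/p-1)$.*

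Let $l\ge0$ be the last index with $r_l<2$. For $i\le l$, the second factor of $D_i$ vanishes near $x$. For $i>l+1$, both $h_i$ and its gradient vanish at $x$. So only $\nabla D_{l+1}$ can be nonzero. The gradient of its second factor has norm at most $C(\sum_{j>l}\Psi(r_j/2)^2)^{1/2}$, and vanishes when this sum exceeds $1$. Hence $\|\nabla D_{l+1}\|\le C$.

**(P5)** *Suppose $x$ misses $u_i,\dots,u_n$. Then, near $x$, we have $\hat h_i=(\xi/p)h_i$ and $\hat h_j=0$ for $j>i$. The earlier noisy links involve no targets other than $u_1,\dots,u_{i-1}$.*

This follows directly from the supports of $\Psi(r_j)$ and $\Psi(r_j/2)$.

#### Links are discovered slowly

We assign the links to tasks in one of two ways.

- **Private links.** Task $k$ uses probability $p_k$, and $P=\sum_k1/p_k$. Each link has an independent random owner, equal to $k$ with probability $1/(Pp_k)$.
- **Shared links.** Every task contains a known multiple of every link and uses the same probability $p$. Here $P=1/p$.

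The losses may contain further terms, provided that these are locally independent of the targets and owners at points that miss $u_n$. We may also strengthen the definition of missing $u_n$, provided that every point still misses all but two candidates.

**Lemma B.1.** Let $n\ge20$ and $m\ge16n(nP+1)$. If an algorithm uses at most $nP/32$ samples in expectation, its output misses $u_n$ with probability at least $1/2$.

*Proof.* Truncate the algorithm after $N=\lfloor nP/8\rfloor$ samples. By Markov's inequality, this changes its output with probability at most $1/4$.

Define an ideal run with a current link $i$, initially $1$. A query is a *success* if $\xi=1$ and the queried task contains link $i$. Answer every query by the formulas in (P5), as if it missed $u_i,\dots,u_n$. After a success, increase $i$ by one. Stop after $n$ successes.

In the ideal run, each query and the output are independent of the targets $u_i,\dots,u_n$ not yet used. With probability at least $1-2n(N+1)/m\ge7/8$, they all miss those targets. On this event, the real and ideal runs agree until the ideal run stops.

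Condition on the history when link $i$ becomes current. Until the next success, the run agrees with the continuation in which link $i$ is omitted from all answers. The queries and coins of this continuation are independent of the owner of link $i$. Each of its queries therefore satisfies the success condition with probability $1/P$. By a union bound, link $i$ takes more than $P/2$ queries with conditional probability at least $1/2$.

Pad the run with dummy queries if necessary. The number of such slow links then stochastically dominates $\mathrm{Binomial}(n,1/2)$. Obtaining $n$ successes within $N$ queries requires at most $n/4$ slow links. This has probability at most $e^{-n/8}\le1/8$.

The three exceptional events have total probability at most $1/2$. ∎

Set $\epsilon=2\sqrt\delta$. In both instances below, missing $u_n$ forces $\max_k\|g_k\|\ge\epsilon$. An algorithm covered by Lemma B.1 then has $\mathbb E\max_k\|g_k\|^2\ge2\delta$ for some fixed choice of targets and owners. So (B) requires $\Omega(nP)$ expected samples.

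#### The term $L\Delta V/\delta^2$

Use private links. Let $\ell_k$ be $\epsilon$ times the sum of the $\hat h_i^\tau$ owned by task $k$, and add $\epsilon h_0^\tau$ to task $1$. Choose, in this order,

$$\tau=\frac{C\epsilon}L,\qquad n=\Big\lfloor\frac{L\Delta}{C\epsilon^2}\Big\rfloor,\qquad \frac1{p_k}=1+\frac{\sigma_k^2}{C\epsilon^2}.$$

By (P1), each task and the total loss are $L$-smooth, and the gap is at most $\Delta$. By (P2), the tasks are $0$-conflicted. By (P4), the variance bounds hold. By (P2) and (P3), missing $u_n$ forces a task gradient of norm at least $\epsilon$. For large $C_0$, we have $n\ge20$ and $nP=\Omega(L\Delta V/\delta^2)$.

#### The term $H_*\Delta\bar\sigma^2/(\rho\delta)^2$

We now make the task gradients nearly cancel, and hide the chain in what remains. To keep the conflict condition valid after the chain ends, we need one more function.

Add a block $z\in\mathbb R^m$, and put

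$$[z]=\sqrt{1+\|z\|^2},\qquad u=u_n/8,\qquad \kappa=\langle u,z\rangle-\tfrac34[z].$$

Missing $u_n$ now also requires $\kappa<0$. Since $2(3/4)^2>1$, this excludes at most one more candidate.

Choose smooth, nonnegative, nondecreasing functions $\zeta_1,\zeta_2$ with $\zeta_1'+\zeta_2'=1$ on $[-3,\infty)$. Let $\zeta_1$ vanish on $(-\infty,-4]$ and be constant on $[1,\infty)$. Let $\zeta_2$ vanish on $(-\infty,0]$. Define

$$\psi(x,z)=2[z]-12\big(\Psi(r_n)\zeta_1(\kappa)+\zeta_2(\kappa)\big).$$

Its gradient and Hessian are bounded by $C$. Near any point that misses $u_n$, it equals $2[z]>0$. We claim that, everywhere,

$$\langle\nabla\psi,\nabla h\rangle\ge0,\qquad \|\nabla\psi\|^2+\|\nabla h\|^2\ge1. \tag{14}$$

The first inequality follows as in (P2), because $\nabla_{x_n}\psi$ is a nonnegative multiple of $x_n-u_n$. For the second, there are three cases.

- If $r_n>1$, use (P2) and (P3).
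- If $r_n\le1$ and $\kappa\ge-3$, then $\partial_u\kappa\ge1/4$, where $\partial_u$ differentiates in $z$ along $u$. Hence $\partial_u\psi\le2-3=-1$.
- If $r_n\le1$ and $\kappa<-3$, then $[z]>12/7$, so $\|z\|>1$. Also $\langle z,\nabla\kappa\rangle=\kappa+3/(4[z])<0$. The radial derivative of $\psi$ in $z$ is therefore at least $2\|z\|/[z]>1$.

Next, let $\Gamma=(1+2c)I-2c\mathbf 1\mathbf 1^\top$. Its eigenvalues are $\rho$ and $1+2c\le2$, and $\Gamma^{-1}=(I+\lambda\mathbf 1\mathbf 1^\top)/(1+2c)$ with $\lambda=2c/\rho$. Let $\alpha$ be the positive multiple of $(\sigma_k)_k$ with $\alpha^\top\Gamma^{-1}\alpha=1$. Put $\mu=\Gamma^{-1}\alpha$, which has positive entries, and $a=\sum_k\alpha_k$.

By Cauchy–Schwarz, $\Gamma-\alpha\alpha^\top$ is positive semidefinite. In particular, $a^2\le K\rho$ and $\|\alpha\|^2\le2$. Choose $v_1,\dots,v_K\in\mathbb R^K$ with Gram matrix $\Gamma-\alpha\alpha^\top$. This matrix annihilates $\mu$, so $\sum_k\mu_kv_k=0$.

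With $\theta=(y,x,z)$ and $\phi$ from Example 2.2, define

$$t_k=\langle v_k,y\rangle+\alpha_k\psi^\tau(x,z),\qquad \mathcal L_k=\epsilon\big(\phi^W(t_k)+\alpha_kh^\tau(x)\big).$$

The sample losses replace the links in $h$ by shared noisy links. We verify each requirement.

*Conflict.* Let $q_k=\phi'(t_k/W)\in[0,1]$. For all $j,k$, including $j=k$, (14) gives

$$\frac{\langle g_j,g_k\rangle}{\epsilon^2}=q_jq_k(\Gamma_{jk}-\alpha_j\alpha_k)+\alpha_j\alpha_k\langle q_j\nabla\psi^\tau+\nabla h^\tau,\ q_k\nabla\psi^\tau+\nabla h^\tau\rangle\ge q_jq_k\Gamma_{jk}.$$

Thus $\|g_k\|\ge\epsilon q_k$. For $j\neq k$, it follows that $\langle g_j,g_k\rangle\ge-2c\|g_j\|\|g_k\|$, so the tasks are $c$-conflicted.

*Large gradient.* At a point that misses $u_n$, we have $\sum_k\mu_kt_k=\psi^\tau>0$. Some $t_k$ is therefore positive, and that task has $\|g_k\|\ge\epsilon$.

*Smoothness.* The vectors $\nabla t_k$ have Gram matrix $\Gamma+(\|\nabla\psi^\tau\|^2-1)\alpha\alpha^\top$. Hence $\|\sum_k\nabla t_k\nabla t_k^\top\|\le C$. By the chain rule, $\mathcal L_k$ is $C\epsilon(1/W+\alpha_k/\tau)$-smooth and $\mathcal L$ is $C\epsilon(1/W+a/\tau)$-smooth. Take $W=C\epsilon/L$ and $\tau=C\epsilon a/H_*$. Since $H_*\alpha_k/a\le L\le H_*\le H$, both smoothness conditions hold.

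*Gap.* We have $t_k(0)=2\tau\alpha_k$ and $\phi\ge0$. The gap is therefore at most

$$\epsilon KW+C\epsilon a\tau n\le\frac{CK\epsilon^2}L+\frac{C\epsilon^2a^2n}{H_*}.$$

For large $C_0$, this is at most $\Delta$ when $n=\lfloor H_*\Delta/(C\epsilon^2a^2)\rfloor$. Moreover $n\ge20$, because $a^2\le K$ and $H_*\ge L$.

*Variance.* We have $\sigma_k/\alpha_k=K\bar\sigma/a$ for every $k$. By (P4), the choice $P=1/p=1+K^2\bar\sigma^2/(C\epsilon^2a^2)$ respects all variance bounds.

Finally, $a^2\le K\rho$ gives

$$nP=\Omega\Big(\frac{H_*\Delta K^2\bar\sigma^2}{a^4\delta^2}\Big)=\Omega\Big(\frac{H_*\Delta\bar\sigma^2}{\rho^2\delta^2}\Big).$$

The larger of the two lower bounds is at least half their sum, which proves (7). ∎

### B.6 Proof of Theorem 3.5

We build a chain in which progress on one link amplifies an exponentially small gradient of the next, while the two gradients stay orthogonal.

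**Two orthogonal functions.** Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $M\ge1$, put

$$v(y)=\tanh(y)\,\omega(y/M),\quad \chi(z)=\omega(z/M-2),\quad U(y)=\int_0^yv,\quad X(z)=\int_z^\infty\chi .$$

Both $U$ and $X$ take values in $[0,2M]$, and $X(0)\ge M$. Let $Y(t,y)$ and $Z(t,z)$ be the flows of $\dot Y=-v(Y)$ and $\dot Z=-\chi(Z)$. Define

$$A(z,y)=Z(U(y),z),\qquad B(z,y)=Y(X(z),y).$$

The chain rule gives $A_y=-\chi(A)v(y)$ and $B_z=\chi(z)v(B)$. A flow preserves its own vector field, so $\chi(z)A_z=\chi(A)$ and $v(y)B_y=v(B)$. Therefore

$$A_zB_z+A_yB_y=0. \tag{15}$$

The first and second derivatives of $A$ and $B$ are bounded independently of $M$. To see this, use

$$Y_y=\exp\Big(-\int_0^tv'(Y)\Big),\qquad Y_{yy}=-Y_y\int_0^tv''(Y)\,Y_y .$$

Since $v'\ge-C/M$ and $t\le2M$, we have $0<Y_y\le C$. Next, $|v''|\le2|v|\operatorname{sech}^2+C/M$. Trajectories are monotone, so $\int|v(Y)|\operatorname{sech}^2(Y)\,dt\le2$. Hence $|Y_{yy}|\le C$. The same formulas for $Z$, with $|\chi'|,|\chi''|\le C/M$, give $1/C\le A_z\le C$ and $|A_{zz}|\le C$. The remaining bounds follow by differentiating the expressions for $A_y$ and $B_z$.

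Note also that $B(z,y)=y$ for $|y|\ge M$, and $A(z,y)=z$ for $z\notin(M,3M)$.

**The chain.** Let $\varphi$ be smooth and convex, with $\varphi''\le C$. Let it equal $-t$ for $t\le3M$ and be constant for $t\ge3M+1$. For $y\in\mathbb R^n$, set $y_0=3M$, $y_{n+1}=0$ and

$$h_i(y)=\varphi\big(A(B(y_{i-1},y_i),\,y_{i+1})\big).$$

Any sum of distinct links is $C$-smooth. Also $h_i(0)=0$ and $h_i\ge-4M$.

Both $\partial_{i+1}h_i$ and $\partial_ih_{i+1}$ vanish outside the open set $O_i=\{y_i>M,\ |y_{i+1}|<M\}$. On $O_i$, we have $h_i=\varphi(A(y_i,y_{i+1}))$ and $h_{i+1}=-B(y_i,y_{i+1})$. So (15) shows that $\nabla h_i\perp\nabla h_{i+1}$ everywhere. The links $h_i$ and $h_{i+2}$ share only the coordinate $y_{i+1}$, and $O_i\cap O_{i+1}=\emptyset$. More distant links share no coordinates. Thus all link gradients are pairwise orthogonal.

If $y_n=0$, take the first $i$ with $y_i<3M$. Then $X(y_{i-1})=0$ and $A(y_i,y_{i+1})<3M$. Hence $\partial_ih_i=-A_z\le-1/C$.

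**Noise.** Use private links as in Section B.5. Define

$$E_i=-e^{-X(0)}y_i,\qquad D_i=-\big(e^{-X(y_{i-1})}-e^{-X(0)}\big)\,y_i\,\omega\Big(\sum_{j\ge i}y_j^2\Big).$$

A query to task $k$ uses the noisy links

$$\hat h_i=h_i+(\xi/p_k-1)D_i+(\xi'/p'-1)E_i .$$

Here $\xi$ and $\xi'$ are independent Bernoulli variables with means $p_k$ and $p'=1/(nP)$.

The gradient of $D_i$ is bounded by $C$. It vanishes unless $y_{i-1}>M$ and $\sum_{j\ge i}y_j^2<1$, which holds for at most one $i$. The gradient variance of task $k$ is therefore at most

$$C(1/p_k-1)+n^2Pe^{-2M}. \tag{16}$$

**Progress.** At $y_j=0$, we have $h_j=0$ and $\nabla h_j=-e^{-X(y_{j-1})}e_j$. Suppose $y_j=0$ for all $j\ge i$, and $\xi'=0$. Then:

- The noisy links after $i$ have zero value and gradient.
- Link $i$ has zero value. Its gradient is a multiple of $e_i$, which vanishes if $\xi=0$.
- Earlier noisy links have zero partial derivatives in the coordinates $i,\dots,n$.

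So, as long as $\xi'=0$, a zero-respecting algorithm gains coordinate $i$ only through a success on link $i$. Until then, it receives the answers obtained by omitting that link.

The count of successes in Lemma B.1 now applies. The event that a target is guessed is replaced by the event that $\xi'=1$ in one of the first $nP/8$ queries, which also has probability at most $1/8$. Hence an algorithm using at most $nP/32$ expected samples outputs $y_n=0$ with probability at least $1/2$.

**Scaling.** Let $\ell_k$ be $\epsilon$ times the sum of the $\hat h_i^\tau$ owned by task $k$. Choose, in this order,

$$\epsilon=C\sqrt\delta,\quad \tau=\frac{C\epsilon}L,\quad \frac1{p_k}=1+\frac{\sigma_k^2}{C\epsilon^2},\quad M=\ln N_0+C,\quad n=\Big\lfloor\frac{L\Delta}{CM\delta}\Big\rfloor .$$

The smoothness and gap conditions hold, and $n\ge20$ for large $C_0$. Since $P\le2V/\delta$, we have $n^2P\le2N_0^2$. So $\epsilon^2$ times (16) is at most $\sigma_k^2/2+\delta/2\le\sigma_k^2$.

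By orthogonality, any output with $y_n=0$ has a task gradient of norm at least $2\sqrt\delta$. Goal (B) therefore requires $\Omega(nP)=\Omega(N_0/\ln N_0)$ expected samples. ∎
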